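# The Price of Exact Pareto Efficiency for Symmetric, Population-Consistent Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-regularization makes the von Neumann winner approximately strategy-proof and keeps it population consistent, but the resulting policy outputs responses that every rater would replace by the same better one. We determine the cost of removing this defect for symmetric rules, meaning rules that ignore the names of raters and responses. With $m$ responses, a uniform reference policy and a fixed win-rate guarantee in $(0,1/2)$, KL-regularization limits the gain of any $k$ out of $n$ raters to $O(k\log m/n)$. We prove that exact Pareto efficiency raises the best possible factor from at most $O(\log m)$ to $\Theta(m)$. The lower bound covers every symmetric, population-consistent, ex post efficient rule with a constant win-rate guarantee whose optimal policies form a nonempty convex set. Under any such rule there is a population in which an $O(1/m)$ fraction of the raters can misreport so that each of them gains a constant. The matching upper bound uses a shifted-entropy regularizer without a reference policy. This rule also satisfies independence of irrelevant alternatives and Pareto optimality with respect to stochastic dominance. Without population consistency, a logarithmic factor is again achievable.

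## 1 Introduction

An algorithm that trains a language model on the rankings of many people acts as a voting rule, and can be judged by the axioms of social choice. A leading candidate is the von Neumann winner, or maximal lottery (Fishburn, 1984; Dudík et al., 2015; Munos et al., 2024). Against any rival policy it wins at least half of the comparisons made by a random rater.

The paper *Provable Guarantees from Practical Regularization for Alignment with Human Preferences* (Anonymous, n.d.) shows that the usual KL penalty improves the incentives of this rule. With penalty weight $\tau$, a coalition of $k$ out of $n$ raters gains $O(k/(\tau n))$ by misreporting. Independence of irrelevant alternatives and population consistency survive. Pareto optimality survives only in a regularized form. That paper closes by asking about recovering Pareto efficiency, and about other rules with better axiomatic properties.

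There are two possible reasons for the loss of efficiency. The first, which that paper identifies, is that the reference policy may favor bad responses. The second is that efficiency may conflict with the incentive guarantee itself, even when the reference policy favors nothing. We study the second reason:

*How much approximate strategy-proofness can a population-consistent rule retain if it never outputs a Pareto-dominated response?*

### 1.1 Our Approach

**Measuring manipulability.** The *manipulability* of a rule is the least $L$ such that $k$ out of $n$ raters never gain more than $Lk/n$. We track how $L$ depends on the number $m$ of responses. This dependence matters for language models, where $\log m$ scales with the length of a response and $m$ is exponentially larger.

We also require a *win rate* of at least $w$ against every rival policy. Some such requirement is needed, since returning the favorite response of a random rater is efficient, population consistent and hard to manipulate.

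**Amplifying efficiency.** Efficiency only concerns unanimous comparisons, so a single dissenter appears to make it vacuous. Population consistency changes this. We merge populations in which the same responses are dominated by different competitors. This forces the rule to discard a block of responses that is only slightly worse than another block on average. We then build a population that is almost unchanged when the two blocks are exchanged, so that a few raters decide which block is discarded.

### 1.2 Our Results

All statements concern symmetric rules whose optimal policies form a nonempty convex set.

Our main result, Theorem 6.1, shows that every population-consistent, ex post efficient rule with win rate $w$ has manipulability $\Omega(w^2m)$. It applies whenever $w$ exceeds a constant multiple of $\sqrt{\log m/m}$. Under the same assumptions, a single rater can move the output by $\Omega(w^2m/n)$ in total variation. The rule need not be continuous, use only pairwise comparisons, or come from a regularizer.

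Theorem 5.2 gives a rule with manipulability at most $4m$ and win rate tending to $1/2$. So the optimum is $\Theta(m)$ for every fixed $w\in(0,1/2)$. Efficiency, population consistency and the win rate are each needed for the lower bound, as the table shows.

| Rule | Efficient | Population consistent | Win rate | Manipulability |
|---|---|---|---|---|
| KL, uniform reference | dropped | yes | $\frac12-\delta$ | $O(\delta^{-1}\log m)$ |
| KL with sampling (Prop. 6.7) | yes | dropped | $\frac12-\delta$ | $O(\delta^{-1}\log m)$ |
| Random dictatorship | yes | yes | at most $\frac1{m-1}$ | at most $2$ |
| Shifted entropy (Thm. 5.2) | yes | yes | $\frac12-\frac{\ln(m+1)}{2m}$ | at most $4m$ |
| **Lower bound (Thm. 6.1)** | yes | yes | $w\gtrsim\sqrt{\log m/m}$ | $\Omega(w^2m)$ |

## 2 Related Work

The closest work is Anonymous (n.d.), whose model and definition of approximate strategy-proofness we use. Its manipulability lower bound concerns one rule, the unregularized von Neumann winner. Holliday et al. (2026) analyze direct preference optimization and Nash learning as reference-dependent voting rules. Ge et al. (2024) and Hollender & Kraiczy (2026) study Pareto violations caused by restricted reward classes. Kleine Buening et al. (2025) bound the welfare of exactly strategy-proof RLHF.

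Much is known about efficiency under *exact* strategy-proofness. Gibbard (1977) shows that only random dictatorships are ex post efficient and strategy-proof for all expected-utility voters. Brandt, Lederer & Romen (2022) make this robust to small failures of efficiency. Brandt, Lederer & Suksompong (2022) prove impossibilities for the pairwise comparison of lotteries used here, under a stronger notion of efficiency. These results do not give a rate for approximate strategy-proofness.

Birrell & Pass (2011) obtain approximate strategy-proofness by limiting each voter's influence. Trade-offs between sensitivity and accuracy have been studied for soft-max functions (Epasto et al., 2020), selection lotteries (Goldberg et al., 2026) and metric voting (Sakaue et al., 2026). We know of no earlier lower bound linear in $m$ under our axioms. Accuracy alone cannot produce one, because the KL rule attains a logarithmic factor.

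We borrow several tools. Merging permuted copies of a population is a classical use of consistency (Young, 1975; Brandl et al., 2016). Stability from strong convexity is the argument of Anonymous (n.d.). Shifted entropy is used in online algorithms by Buchbinder et al. (2014). Mertikopoulos & Sandholm (2016) show that regularizers with bounded slope can eliminate dominated strategies in learning dynamics.

## 3 The model of alignment as social choice

Fix a set $\mathcal A$ of $m\ge2$ alternatives. A *population* $\mathcal H$ is a set of $n\ge1$ raters, each with a strict ranking $\succ_h$ of $\mathcal A$. Let $M_h(a,b)$ equal $1$ if $a\succ_h b$, $-1$ if $b\succ_h a$, and $0$ if $a=b$. Let $M_{\mathcal H}$ be the average of these matrices. For distributions $\pi,\pi'\in\Delta\mathcal A$, put

$$\mathcal P_h(\pi,\pi')=\pi^\top M_h\pi',\qquad \mathcal P_{\mathcal H}(\pi,\pi')=\pi^\top M_{\mathcal H}\pi',\qquad W_{\mathcal H}=\tfrac12(1+\mathcal P_{\mathcal H}).$$

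Thus $W_{\mathcal H}(\pi,\pi')$ is the probability that a random rater prefers a draw from $\pi$ to a draw from $\pi'$, with equal draws counting one half. We write $U_X$ for the uniform distribution on a set $X$.

An *alignment rule* assigns to each population an anti-symmetric function $\mathcal R_{\mathcal H}:\Delta\mathcal A\times\Delta\mathcal A\to\mathbb R$. A distribution $\pi$ is *maximal* if $\mathcal R_{\mathcal H}(\pi,\pi')\ge0$ for all $\pi'$. It is *strictly maximal* if the inequality is strict for all $\pi'\ne\pi$.

**Standing assumption.** For every population, the maximal distributions form a nonempty convex set.

This holds whenever $\mathcal R_{\mathcal H}$ is continuous and concave in its first argument, by the minimax theorem. It also covers every map $f$ from populations to single distributions: take $\mathcal R_{\mathcal H}(\pi,\pi')=\|\pi'-f(\mathcal H)\|_1-\|\pi-f(\mathcal H)\|_1$.

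## 4 Axioms for probabilistic social choice

**Definition 4.1 (Symmetry).** A rule is *symmetric* if renaming the raters leaves its maximal distributions unchanged, and permuting the alternatives permutes them accordingly.

A method that distinguishes alternatives only through the rankings and a reference policy is symmetric when that policy is uniform. Our lower bound therefore applies to such methods in the worst case over reference policies.

**Definition 4.2 (Consistency).** A rule is *population consistent* if a distribution that is maximal for two disjoint populations is maximal for their union. It satisfies *independence of irrelevant alternatives* if, for every $\mathcal B\subseteq\mathcal A$, the restriction of $\mathcal R_{\mathcal H}$ to distributions on $\mathcal B$ depends only on how the raters rank $\mathcal B$.

**Definition 4.3 (Efficiency).** An alternative is *dominated* if some other alternative is ranked above it by every rater. A rule is *(ex post) efficient* if its maximal distributions give probability zero to dominated alternatives.

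Say that $\pi$ *stochastically dominates* $\pi'$ for $h$ if, for every $j$, it puts at least as much mass as $\pi'$ on the top $j$ alternatives of $h$. A rule is *SD-Pareto optimal* if $\mathcal R_{\mathcal H}(\pi,\pi')\ge0$ whenever this holds for every rater.

Our lower bound assumes only efficiency, and our upper bound achieves both properties.

Anonymous (n.d., Definition 4.1) considers a condition stronger than SD-Pareto optimality, whose premise is $\mathcal P_h(\pi,\pi')\ge0$ for all $h$. For $m\ge3$, no symmetric rule that always has a strictly maximal distribution can satisfy it. To see this, take two raters with opposite rankings. The maximal distribution must be invariant under reversing the order. Both raters are indifferent between any two such distributions, so the condition forces a tie.

**Definition 4.4 (Win rate).** A rule has *win rate* $w$ if $W_{\mathcal H}(\pi,\rho)\ge w$ for every population $\mathcal H$, every maximal $\pi$ and every $\rho\in\Delta\mathcal A$.

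**Definition 4.5 (Manipulability).** Suppose a coalition $\mathcal H_*$ of $k$ raters changes its reports, turning $\mathcal H$ into $\mathcal H'$. Let $\pi$ and $\pi'$ be maximal for $\mathcal H$ and $\mathcal H'$. The *manipulability* of the rule is the least $L\in[0,\infty]$ such that

$$\mathcal P_{\mathcal H_*}(\pi',\pi)\le Lk/n$$

in all such situations, where the left side uses the true rankings. The *sensitivity* is the least $S\in[0,\infty]$ such that always $d_{\rm TV}(\pi,\pi')\le S/n$ when $k=1$.

In the terminology of Anonymous (n.d.), manipulability at most $L$ means being $(k,Lk/n)$-approximately strategy-proof for all $k\le n$.

## 5 The shifted-entropy von Neumann winner

For a continuous convex function $\psi$ on $\Delta\mathcal A$, the *$\psi$-regularized rule* is

$$\mathcal R_{\mathcal H}(\pi,\pi')=\mathcal P_{\mathcal H}(\pi,\pi')-\psi(\pi)+\psi(\pi').$$

### 5.1 Stability of regularized rules

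We use the following form of the stability argument of Anonymous (n.d.). Its proof is in Section A.

**Lemma 5.1 (Stability).** *Suppose $\psi$ is $(1/\kappa)$-strongly convex in the $\ell_1$-norm. Then the $\psi$-regularized rule always has a strictly maximal distribution. Its manipulability is at most $2\kappa$, its sensitivity is at most $\kappa$, and it has win rate $\frac12-\frac12(\max\psi-\min\psi)$.*

For $\psi=\tau D_{\rm KL}(\cdot\,\|\,U_{\mathcal A})$, Pinsker's inequality gives $\kappa=1/\tau$, and $\psi$ has range $\tau\ln m$. Taking $\tau=2\delta/\ln m$ gives the first row of the table.

### 5.2 Shifted entropy preserves Pareto optimality

The KL penalty has infinite slope at zero, so it keeps every alternative in the support. We shift the logarithm. For $\tau>0$, define

$$\psi_\tau(\pi)=\sum_{a\in\mathcal A}\phi(\pi(a)),\qquad \phi(z)=\int_0^z\tau\ln(1+t/\tau)\,dt .$$

**Theorem 5.2 (An efficient regularized rule).** *The $\psi_\tau$-regularized rule is symmetric, population consistent, independent of irrelevant alternatives, SD-Pareto optimal and efficient. It has manipulability at most $2(m+1/\tau)$, sensitivity at most $m+1/\tau$, and win rate $\frac12-\frac\tau2\ln(1+1/\tau)$.*

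Taking $\tau=1/m$ gives the fourth row of the table.

*Proof.* We have $1/\phi''(z)=1+z/\tau$. For $\pi\in\Delta\mathcal A$ and any vector $\xi$, Cauchy–Schwarz gives

$$\|\xi\|_1^2\le\Big(m+\frac1\tau\Big)\sum_a\phi''(\pi(a))\,\xi(a)^2 .$$

So Lemma 5.1 applies with $\kappa=m+1/\tau$. Since $0\le\psi_\tau\le\phi'(1)=\tau\ln(1+1/\tau)$, the three numerical bounds follow.

Symmetry and independence are immediate from the formula. The relation of a union of populations is a weighted average of their relations, which gives population consistency.

For SD-Pareto optimality, fix a rater $h$ and put $v_\rho=M_h\rho-\nabla\psi_\tau(\rho)$. If $a\succ_h b$, then $(M_h\rho)(a)-(M_h\rho)(b)\ge\rho(a)+\rho(b)$. Since $0\le\phi'(z)\le z$,

$$v_\rho(a)-v_\rho(b)\ge\rho(a)+\rho(b)-\phi'(\rho(a))+\phi'(\rho(b))\ge0 .$$

Thus $v_\rho$ is nonincreasing along the ranking of $h$.

Suppose $\pi$ stochastically dominates $\pi'$ for $h$. Summation by parts gives $\langle\pi-\pi',v_\rho\rangle\ge0$ for every $\rho$. Let $\rho_t=t\pi+(1-t)\pi'$. Skew-symmetry gives $(\pi-\pi')^\top M_h\rho_t=\mathcal P_h(\pi,\pi')$ for all $t$. Hence

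$$\mathcal P_h(\pi,\pi')-\psi_\tau(\pi)+\psi_\tau(\pi')=\int_0^1\langle\pi-\pi',v_{\rho_t}\rangle\,dt\ge0 .$$

Averaging over the raters proves SD-Pareto optimality.

Finally, suppose the maximal distribution puts mass on a dominated alternative. Moving that mass to a dominating alternative gives a different distribution that stochastically dominates it for everyone. This contradicts strict maximality. ∎

## 6 A linear lower bound

**Theorem 6.1 (The price of efficiency).** *There is an absolute constant $c$ with the following property. Let $\sqrt{c\ln m/m}\le w\le1/2$. Consider a symmetric, population-consistent, efficient rule with win rate $w$ and nonempty convex sets of maximal distributions. Then there are populations $\mathcal H,\mathcal H'$ of some size $n$, differing only on a coalition $\mathcal H_*$ of size $k$, and maximal distributions $\pi,\pi'$ for them, such that*

$$\frac kn\le\frac{c}{wm},\qquad d_{\rm TV}(\pi,\pi')\ge w,\qquad \mathcal P_h(\pi',\pi)\ge\frac w{30}\quad\text{for every }h\in\mathcal H_* .$$

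*Consequently, the manipulability is at least $w^2m/(30c)$ and the sensitivity is at least $w^2m/c$.*

Together with Theorem 5.2, this determines the optimal order in $m$.

**Corollary 6.2.** *Fix $w\in(0,1/2)$ and let $m\to\infty$. Among rules satisfying the hypotheses of Theorem 6.1, the optimal manipulability and the optimal sensitivity are both $\Theta(m)$. The same holds if we also require independence of irrelevant alternatives and SD-Pareto optimality.*

### 6.1 The rankings

**Parameters.** Let $q=\lceil13/w\rceil$, so that $26\le q\le14/w$, and let $C=11q$. Let $r$ be the largest multiple of $24C$ that is at most $m/101$. Put $d=r/24$ and $B=r/(3C)$. Since $q^2\ln m/m\le196/c$, a large enough $c$ ensures

$$r\ge m/102,\qquad C\le r/2000,\qquad C(3\log_2r+52)\le r/q. \tag{1}$$

Partition $\mathcal A$ into classes $X,Y,T,Z$ with $|X|=|Y|=r$ and $|T|=q$. The classes $X$ and $Y$ are the competing blocks. The class $T$ supplies all first choices, and $Z$ fills the remaining positions.

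**Rows and columns.** Every ranking will have $q$ fixed positions reserved for $T$. We call the other positions *cells* and group them, from the top, into *rows* of four. The last row may be incomplete. The place of a cell within its row is its *column*. One reserved position is at the very top. The other $q-1$ lie between rows $r$ and $r+1$.

**Tracks.** For real $x$, define

$$\ell_x(s)=x\min\{s/r,1\}+\max\{s-r,0\}.$$

For an integer $x\in[2d,r]$, the *$x$-track* in a given column consists of $r+C$ cells of that column. Its $i$-th cell lies in the first row $s$ with $\ell_x(s)\ge i$. A larger $x$ therefore places the track higher.

The slopes of $\ell_x$ lie in $[1/12,1]$. So the cells of a track lie in distinct rows, and the $i$-th lies in row at most $12i$. Exactly $x$ of them lie in the first $r$ rows. For $i>x$, the $i$-th cell lies in row $r+i-x\le2r$.

We *thin* a track with *phase* $v\in\mathbb Z_B$ by deleting its cells numbered $3i+11$, for all $1\le i\le r/3$ with $i\equiv v\pmod B$. This deletes $C$ cells, spaced $r/C$ apart along the track, and leaves $r$ cells.

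**Shapes.** The *layout* of a ranking records the class of the alternative in each position. A ranking has *shape* $(x,y)$ if $T$ occupies the reserved positions, $X$ occupies a thinned $x$-track, and $Y$ occupies a thinned $y$-track in a different column.

Each shape has $12B^2$ choices of two columns and two phases, and each choice determines a layout. The population $\mathcal H(x,y)$ contains $2Cq$ raters for every such choice and every ranking with the resulting layout. Its size does not depend on $(x,y)$. For a list $\Lambda$ of shapes, with repetitions allowed, $\mathcal H(\Lambda)$ is the disjoint union of the corresponding populations.

### 6.2 Efficiency eliminates a slightly worse block

Let $\Gamma$ be the group of permutations of $\mathcal A$ that preserve each of the four classes.

**Lemma 6.3 (Symmetrization).** *Under a symmetric, population-consistent rule, suppose $\pi$ is maximal for $\mathcal K$ and constant on each class. Then $\pi$ is maximal for the disjoint union of the permuted populations $\sigma\mathcal K$ over $\sigma\in\Gamma$.*

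*Proof.* By symmetry, $\sigma\pi=\pi$ is maximal for each $\sigma\mathcal K$. Apply population consistency repeatedly. ∎

An *$X$-triple* is a list of three shapes $(x,y_0),(x,y_1),(x,y_2)$ with

$$y_0+y_1+y_2\le3(x-C).$$

A *$Y$-triple* is defined by exchanging the two coordinates. In an $X$-triple, two of the three shapes may place $Y$ far above $X$. The next lemma shows that a small average advantage is nevertheless decisive.

**Lemma 6.4 (Elimination).** *Consider a symmetric, population-consistent, efficient rule. If $\Lambda$ can be partitioned into $X$-triples, then some distribution $pU_X+(1-p)U_T$ is maximal for $\mathcal H(\Lambda)$. The same holds with $Y$ in place of $X$.*

The manipulators will have the following preferences.

**Lemma 6.5.** *A rater $h$ of shape $(12d,13d)$ satisfies*

$$\mathcal P_h(U_T,U_X)\ge0,\qquad \mathcal P_h(U_Y,U_T)\ge\tfrac1{30},\qquad \mathcal P_h(U_Y,U_X)\ge\tfrac1{30}.$$

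Both lemmas are proved in Section A.

### 6.3 A small coalition can exchange the blocks

*Proof of Theorem 6.1.* We construct a long list of $X$-triples that becomes a list of $Y$-triples after four shapes are changed.

**An almost symmetric list.** Let $J$ be the largest integer with $2^J\le r/(48C)$. For $-1\le j\le J+1$, set

$$x_j=r-3C(2^{j+1}-j-2).$$

Then $x_{-1}=x_0=r$ and

$$0\le r-x_j\le3C\,2^{j+1}\le r/4. \tag{2}$$

For $0\le j\le J$, substitution gives $2x_{j-1}+x_{j+1}=3(x_j-C)$. So

$$(x_j,x_{j-1}),\quad(x_j,x_{j-1}),\quad(x_j,x_{j+1})$$

is an $X$-triple, which we say has *level* $j$. Let $\Lambda_0$ contain $2^{J+1-j}$ triples of level $j$ for each $0\le j\le J$. Let $\Lambda_0^{\top}$ be the list obtained by exchanging the coordinates of every shape. It is a union of $Y$-triples.

For $0\le j<J$, the level-$j$ triples contribute $2^{J+1-j}$ copies of $(x_j,x_{j+1})$. The level-$(j+1)$ triples contribute equally many copies of $(x_{j+1},x_j)$. The shape $(x_0,x_{-1})=(r,r)$ is its own mirror image. Hence $\Lambda_0^{\top}$ arises from $\Lambda_0$ by replacing just two copies of $(x_J,x_{J+1})$ with two copies of $(x_{J+1},x_J)$.

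**The true population.** Form $\Lambda$ by adding to $\Lambda_0$ two copies of

$$(12d,13d),\quad(12d,13d),\quad(12d,9d).$$

This is an $X$-triple because $d\ge3C$. The list $\Lambda$ has $N=3\cdot2^{J+2}$ shapes. Let $\mathcal H=\mathcal H(\Lambda)$, and let $\mathcal H_*$ consist of the raters belonging to the four copies of $(12d,13d)$. Since $2^J>r/(96C)$,

$$\frac kn=\frac4N<\frac{32C}{r}\le\frac{c}{wm}$$

for large enough $c$, by (1).

**The misreport.** The coalition replaces its four shapes by

$$(x_{J+1},x_J),\quad(x_{J+1},x_J),\quad(2d,x_{J+1}),\quad(2d,9d).$$

The new list $\Lambda'$ is the union of $\Lambda_0^{\top}$ and the two triples

$$(x_J,x_{J+1}),\ (x_J,x_{J+1}),\ (2d,x_{J+1})\qquad\text{and}\qquad(12d,9d),\ (12d,9d),\ (2d,9d).$$

Both are $Y$-triples. For the first, (2) gives $2x_J+2d\le50d\le3(x_{J+1}-C)$. For the second, $26d\le3(9d-C)$.

Let $\mathcal H'=\mathcal H(\Lambda')$. By Lemma 6.4, $\mathcal H$ and $\mathcal H'$ have maximal distributions

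$$\pi=pU_X+(1-p)U_T,\qquad \pi'=p'U_Y+(1-p')U_T .$$

**The surviving block has substantial mass.** In a ranking of shape $(x,y)$, at most $r+C-x$ members of $X$ lie below row $r$. So a draw from $U_T$ beats a draw from $U_X$ with probability at most $1/q+(r+C-x)/r$.

The level-$j$ triples make up a $2^{-j-1}$ fraction of $\Lambda$. By (2), each level contributes at most $3C$ to the average of $r-x$. The six remaining shapes contribute at most $6r/N<48C$. Using (1),

$$W_{\mathcal H}(U_T,U_X)\le\frac1q+\frac{C(3J+52)}r\le\frac2q\le\frac w2 .$$

The win rate now gives $w\le W_{\mathcal H}(\pi,U_X)\le p/2+w/2$, so $p\ge w$. The list $\Lambda'$ consists of $\Lambda_0^\top$ and six other shapes, so the same calculation gives $p'\ge w$.

**Every member gains.** For $h\in\mathcal H_*$, Lemma 6.5 yields

$$
\begin{aligned}
\mathcal P_h(\pi',\pi)&=p'p\,\mathcal P_h(U_Y,U_X)+p'(1-p)\,\mathcal P_h(U_Y,U_T)+(1-p')p\,\mathcal P_h(U_T,U_X)\\
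&\ge p'/30\ge w/30 .
\end{aligned}
$$

This gives the manipulability bound.

Also $d_{\rm TV}(\pi,\pi')\ge\pi'(Y)-\pi(Y)\ge w$. Change the $k$ reports one at a time, choosing a maximal distribution at each intermediate step. Some step moves the distribution by at least $w/k\ge w^2m/(cn)$, which gives the sensitivity bound. ∎

**Remark 6.6 (Number of raters).** Replicating both populations makes $n$ arbitrarily large. If maximal distributions are unique, one can also take $n\le m^5$.

To do so, let $\sigma$ be a permutation whose four cycles are $X,Y,T,Z$. Its order is at most $m^2$, since $q$ divides $r$. For each shape in the list and each choice of columns and phases, keep only the $\sigma$-orbit of one ranking. This leaves at most $12B^2Nm^2\le m^5$ raters. The output for this population is $\sigma$-invariant, hence constant on each class. By Lemma 6.3 it is also the output for the symmetrized population. That population and the original have a common replication, so their outputs agree. The coalition's share and its members' gains are unchanged.

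### 6.4 The role of each requirement

Without efficiency, the KL rule has logarithmic manipulability.

Without a win rate, one can use random dictatorship, which returns the favorite of a uniformly random rater. It is symmetric, efficient and population consistent. A coalition moves it by at most $2k/n$ in $\ell_1$, so its manipulability is at most $2$. Its win rate is at most $1/(m-1)$, as shown by $m-1$ raters with distinct favorites and a common second choice.

Population consistency is needed as well.

**Proposition 6.7.** *For every $\delta\in(0,1/2)$, there is a symmetric, efficient rule with win rate $\frac12-\delta$ whose manipulability and sensitivity are $O(\delta^{-1}\log m)$.*

The proof is in Section A.

## 7 Discussion

For symmetric, population-consistent rules with a fixed win rate in $(0,1/2)$, exact efficiency increases the optimal manipulability from $O(\log m)$ to $\Theta(m)$. Read in the other direction, Theorem 6.1 says that a symmetric, population-consistent, efficient rule with manipulability $L$ has win rate $O(\sqrt{(L+\log m)/m})$. So the relaxation of Pareto optimality in Anonymous (n.d.) is necessary for its incentive guarantee, even with a uniform reference policy.

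The results have limitations. The constant $c$ is large, so the lower bound describes growth in $m$ and says little about small candidate sets. For a single rater we prove large influence, while profitable manipulation is proved for a coalition. The shifted-entropy rule supplies the incentive benefit of regularization but does not keep the policy near a pre-trained model. We do not know whether symmetry can be dropped, or whether the factor $w^2$ is optimal as $w\to0$.

## References

Anonymous. Provable guarantees from practical regularization for alignment with human preferences. Manuscript under double-blind review, n.d.

E. Birrell and R. Pass. Approximately strategy-proof voting. *IJCAI*, 2011.

F. Brandl, F. Brandt, and H. G. Seedig. Consistent probabilistic social choice. *Econometrica*, 84(5):1839–1880, 2016.

F. Brandt, P. Lederer, and R. Romen. Relaxed notions of Condorcet-consistency and efficiency for strategyproof social decision schemes. arXiv:2201.10418, 2022.

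F. Brandt, P. Lederer, and W. Suksompong. Incentives in social decision schemes with pairwise comparison preferences. arXiv:2204.12436, 2022.

N. Buchbinder, S. Chen, and J. Naor. Competitive analysis via regularization. *SODA*, 2014.

M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.

P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51(4):683–692, 1984.

L. Ge, D. Halpern, E. Micha, A. D. Procaccia, I. Shapira, Y. Vorobeychik, and J. Wu. Axioms for AI alignment from human feedback. *NeurIPS*, 2024.

A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45(3):665–681, 1977.

A. Goldberg, G. Fanti, and N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069, 2026.

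A. Hollender and S. Kraiczy. Enforcing axioms for AI alignment under loss-based rules. arXiv:2611.13369, 2026.

W. H. Holliday, A. Lesnikowski, and R.-R. Maura-Rivero. An axiomatic analysis of DPO and NLHF as reference-dependent probabilistic voting rules. arXiv:2611.39371, 2026.

T. Kleine Buening, J. Gan, D. Mandal, and M. Kwiatkowska. Strategyproof reinforcement learning from human feedback. *NeurIPS*, 2025.

P. Mertikopoulos and W. H. Sandholm. Learning in games via reinforcement and regularization. *Mathematics of Operations Research*, 41(4), 2016.

R. Munos et al. Nash learning from human feedback. *ICML*, 2024.

S. Sakaue, K. Fujii, S. Kumabe, and Y. Yoshida. Sensitivity and differential privacy in metric voting with distortion below three. arXiv:2607.26388, 2026.

H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28(4):824–838, 1975.

## A Missing proofs for Sections 5 and 6

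We begin with stability.

*Proof of Lemma 5.1.* The function $\mathcal R_{\mathcal H}$ is continuous, concave-convex and anti-symmetric. The minimax theorem therefore gives a maximal $\pi$. The function $\mathcal R_{\mathcal H}(\pi,\cdot)$ is $(1/\kappa)$-strongly convex and attains its minimum $0$ at $\pi$. Hence

$$\mathcal R_{\mathcal H}(\pi,\rho)\ge\frac{\|\rho-\pi\|_1^2}{2\kappa}\qquad\text{for all }\rho .$$

So $\pi$ is strictly maximal, and thus the only maximal distribution. Also $\mathcal P_{\mathcal H}(\pi,\rho)\ge\psi(\pi)-\psi(\rho)$, which gives the win rate.

Let $\mathcal H'$ differ from $\mathcal H$ in $k$ reports, and let $\pi'$ be its maximal distribution. Add the displayed bounds for $\mathcal R_{\mathcal H}(\pi,\pi')$ and $\mathcal R_{\mathcal H'}(\pi',\pi)$. The regularizers cancel, leaving

$$\frac{\|\pi'-\pi\|_1^2}{\kappa}\le\pi^\top(M_{\mathcal H}-M_{\mathcal H'})(\pi'-\pi)\le\frac{2k}n\|\pi'-\pi\|_1 .$$

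Thus $\|\pi'-\pi\|_1\le2\kappa k/n$. Finally, every rater has $\mathcal P_h(\pi',\pi)=(\pi'-\pi)^\top M_h\pi\le\|\pi'-\pi\|_1$. ∎

Next we prove the elimination lemma.

*Proof of Lemma 6.4.* The definitions treat $X$ and $Y$ alike, so it suffices to consider $X$-triples. We build an auxiliary population $\mathcal K$ with three properties:

1. Every member of $Y\cup Z$ is dominated in $\mathcal K$.
2. $\mathcal K$ is invariant under a group that acts transitively on $X$ and on $T$.
3. The symmetrization of $\mathcal K$ under $\Gamma$ is $\mathcal H(\Lambda)$.

These properties suffice. Average a maximal distribution for $\mathcal K$ over the group in property 2. By symmetry and convexity, the average is maximal. By efficiency and property 1, it has the form $pU_X+(1-p)U_T$. By Lemma 6.3 and property 3, it is maximal for $\mathcal H(\Lambda)$.

**Step 1: naming the alternatives.** We use indices $u\in\mathbb Z_3$, $i\in\mathbb Z_{r/3}$ and $j\in\mathbb Z_q$. We represent $i$ by $1,\dots,r/3$ and $j$ by $0,\dots,q-1$. Write $X=\{a_{u,i}\}$ and $T=\{t_j\}$. Name the members of $Y\cup Z$ as follows.

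- There are alternatives $f_{u,i,e}$ for $1\le e\le3$, whose *leader* is $a_{u,i}$.
- There are alternatives $g_{u,j,e}$ for $1\le e\le11$, whose leader is $t_j$.
- Each member of $X\cup T$ is the leader of $96$ numbered *fillers*.
- The remaining alternatives are *spares*.

There are enough alternatives, because $100r+3C+97q\le101r\le m$. The $r+C$ alternatives $f_{u,\cdot,\cdot}$ and $g_{u,\cdot,\cdot}$ form *family $u$*. Choose the names so that

$$Y=(\text{family }0)\setminus\{f_{0,i,3}: i\equiv0\pmod B\}.$$

The right side has $r$ elements, so this is possible.

The group $G=\mathbb Z_3\times\mathbb Z_{r/3}\times\mathbb Z_q$ acts by translating $(u,i,j)$. Fillers move with their leaders, and spares are fixed. The action preserves the leader relation and is transitive on $X$ and on $T$.

**Step 2: placing the families.** Fix a triple $(x,y_0),(x,y_1),(x,y_2)$ of the partition, an ordering $(\lambda,\lambda_0,\lambda_1,\lambda_2)$ of the four columns, and a phase $v$. We construct a *base ranking* in which every alternative that has a leader lies below it, and every spare lies below all of $T$.

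Put $t_0$ at the top and the rest of $T$ in the other reserved positions. Put family $u$ on the unthinned $y_u$-track in column $\lambda_u$, in the following cells of the track:

| Alternative | Cell number |
|---|---|
| $g_{u,0,e}$ | $e$ |
| $f_{u,i,e}$ | $3i+8+e$ |
| $g_{u,j,e}$ with $j\ge1$ | $r+11j+e$ |

These numbers cover $1,\dots,r+C$ exactly once. Each $g_{u,0,e}$ lies below $t_0$. For $j\ge1$, the cell number of $g_{u,j,e}$ exceeds $r\ge y_u$. So it lies below row $r$, and hence below all of $T$.

**Step 3: placing $X$.** We put $X$ on the $x$-track in column $\lambda$, thinned with phase $v$. Call the row of $f_{u,i,1}$ the *deadline* of $a_{u,i}$. Assign the members of $X$ to the thinned track from the top, in order of nondecreasing deadline.

We claim that each member lands in a row before its deadline. Fix a row $s$ that is a deadline. It suffices to show that the number of members with deadline at most $s$ is no larger than the number of available cells in rows before $s$.

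Let $n_u$ count the indices $i$ for which $a_{u,i}$ has deadline at most $s$. If $n_u\ge1$, then $3n_u+9\le\ell_{y_u}(s)$. This applies to at least one $u$, and $3n_u\le\ell_{y_u}(s)$ holds for every $u$. Since $\ell_y(s)$ is affine and nondecreasing in $y$,

$$n_0+n_1+n_2\le\tfrac13\sum_u\ell_{y_u}(s)-3\le\ell_{x-C}(s)-3. \tag{3}$$

Let $z$ be the number of cells of the unthinned $x$-track in rows before $s$. If $z=r+C$, then all $r$ cells are available and the claim holds. Otherwise $z=\lfloor\ell_x(s-1)\rfloor$, so $\ell_x(s)-2\le z\le s$. Among these $z$ cells, the number deleted by thinning is at most

$$\min\{C,\ zC/r+1\}\le C\min\{s/r,1\}+1 .$$

At least $\ell_x(s)-C\min\{s/r,1\}-3=\ell_{x-C}(s)-3$ cells remain. Together with (3), this proves the claim. So every $f_{u,i,e}$ lies below its leader.

**Step 4: placing the rest.** Fill the vacant cells from the top. First use the fillers of $t_0$. Then use the fillers of the members of $X$, in the order in which their leaders are ranked. Then use everything else.

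Thinning never deletes two consecutive cells of a track. So the $i$-th highest member of $X$ has cell number at most $2i$ on its track. It therefore lies in row at most $24i$, among the first $96i$ cells of the ranking. Its fillers are preceded by $96i$ other fillers, so they lie below it.

The remaining fillers and the spares come after more than $4r$ cells, so they lie below all of $T$. This completes the base ranking.

**Step 5: the population $\mathcal K$.** For each triple of the partition, each of the $24$ column orderings and each of the $B$ phases, take the base ranking and its images under all elements of $G$. Let $\mathcal K$ have one rater for each of these images.

Property 2 holds by construction. Since $G$ preserves the leader relation, every rater ranks each leader above the alternatives it leads. Every rater also ranks $T$ above the spares. This gives property 1.

For property 3, let $\gamma=(u,i_0,j_0)\in G$. Consider the image that places each alternative $a$ where the base ranking places $\gamma a$. The classes $X$ and $T$ occupy the same positions as before. The class $Y$ occupies the base positions of

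$$\gamma Y=(\text{family }u)\setminus\{f_{u,i,3}:i\equiv i_0\pmod B\}.$$

These positions form the $y_u$-track in column $\lambda_u$, thinned with phase $i_0\bmod B$. So this ranking has shape $(x,y_u)$.

Now fix the triple, the index $u$, and one of the $12B^2$ choices of columns and phases. This choice arises from $2$ column orderings, $C$ values of $i_0$ and $q$ values of $j_0$. It therefore occurs $2Cq$ times in $\mathcal K$. Applying all of $\Gamma$ to a ranking produces each ranking with the same layout exactly once. Hence the symmetrization of $\mathcal K$ is exactly $\mathcal H(\Lambda)$. ∎

We now verify the preferences of the manipulators.

*Proof of Lemma 6.5.* At most $12d=r/2$ members of $X$ lie in the first $r$ rows, and the others lie below all of $T$. So $\mathcal P_h(U_T,U_X)\ge0$.

At least $13d-C$ members of $Y$ lie above $q-1$ members of $T$. Using $q\ge26$ and (1),

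$$\mathcal P_h(U_Y,U_T)\ge2\cdot\frac{25}{26}\Big(\frac{13}{24}-\frac Cr\Big)-1\ge\frac1{24}-\frac{2C}r\ge\frac1{30}.$$

For the last bound, compare cell $i$ of the unthinned $13d$-track with cell $j$ of the unthinned $12d$-track, where $1\le i,j\le r$. The former lies in an earlier row whenever $j>i$, which gives $r(r-1)/2$ pairs. If $i>13d$, it shares a row with cell $i-d$ of the latter track, so it also precedes the cells with $i-d<j\le i$. This gives $11d^2$ more pairs. Thinning removes at most $2Cr$ pairs. Therefore

$$\mathcal P_h(U_Y,U_X)\ge\frac2{r^2}\Big(\frac{r(r-1)}2+11d^2-2Cr\Big)-1=\frac{11}{288}-\frac{4C+1}r\ge\frac1{30}. \qquad ∎$$

Finally, we construct the efficient rule that gives up population consistency.

*Proof of Proposition 6.7.* Let $\pi$ be the KL-regularized von Neumann winner with uniform reference and $\tau=\delta/\ln m$. By Lemma 5.1, it has win rate $\frac12-\frac\delta2$ and sensitivity at most $\ln m/\delta$. Put $s=\lceil2(1+\ln m)/\delta\rceil$.

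Independently draw $a\sim\pi$ and uniformly random raters $h_0,\dots,h_s$. Let

$$Q=\{b\in\mathcal A: b\succeq_{h_i}a\text{ for }i=1,\dots,s\}.$$

This set contains $a$. Let $b^*$ be the favorite of $h_0$ in $Q$. The rule outputs the distribution of $b^*$, and it is symmetric.

An alternative dominating $b^*$ would belong to $Q$ and be preferred by $h_0$. So the rule is efficient.

Suppose $k$ reports change. Couple the two draws of $a$ optimally and use the same sampled raters. The outcomes differ with probability at most $(\ln m/\delta+s+1)k/n$. This bounds the sensitivity. Twice this quantity bounds every rater's gain, which bounds the manipulability.

For the win rate, condition on $a$ and let $\eta(b)$ be the fraction of raters with $a\succ_h b$. Then $\Pr[b\in Q]=(1-\eta(b))^s$. A union bound gives $\Pr[\eta(b^*)>z]\le m\exp(-sz)$, so

$$\mathbb E\,\eta(b^*)\le\int_0^\infty\min\{1,m\exp(-sz)\}\,dz=\frac{1+\ln m}s\le\frac\delta2 .$$

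For a rater with $b^*\succeq_h a$, the alternative $b^*$ does at least as well as $a$ against any rival $\rho$. Hence $W_{\mathcal H}(b^*,\rho)\ge W_{\mathcal H}(a,\rho)-\eta(b^*)$, where alternatives are identified with point masses. Taking expectations gives win rate $\frac12-\delta$. ∎
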